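\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rms}[1]{\| #1 \|_{\mathrm{av}}}

\begin{document}

\title{Learning small quantum models is NP-hard\\ even for two-qubit Bell data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Bell experiment with two outcomes per measurement and unbiased marginals, in which $m$ of the possible pairs of settings have been measured. If the data admit a quantum model, then a computer can efficiently fit one with $O(\sqrt m)$ qubits per party. Can it do better when the data have a much simpler explanation? We show that it essentially cannot, unless \emph{P} $=$ \emph{NP}. For every $\varepsilon>0$ it is \emph{NP}-hard to distinguish data produced exactly by one pair of qubits from data for which every model with error at most $m^{-60}$ needs more than $m^{1/2-\varepsilon}$ qubits per party. The same reduction shows that the exponent in the Barvinok--Pataki rank bound for semidefinite programs is optimal for efficient algorithms. In particular, given a partial matrix with $m$ specified entries and a positive semidefinite completion of rank two, it is \emph{NP}-hard to find a positive semidefinite completion of rank $m^{1/2-\varepsilon}$, even up to an inverse polynomial error. The proof does not use the PCP theorem. It combines a partition problem with lossless expanders.
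\end{abstract}

\section{Introduction}\label{sect:intro}

In a Bell experiment Alice chooses a setting $y$, Bob chooses a setting $y'$, and they read off outcomes $z$ and $z'$. Repeating this for the pairs $(y,y')$ in some set $\Omega$ produces a partial table of probabilities $p_{yzy'z'}$. A \emph{$d$-dimensional model with error $\eta$} consists of a state $\rho$ on $\CC^d\otimes\CC^d$ and measurements $(E_{yz})_z$ and $(F_{y'z'})_{z'}$ such that
\[
	\bigl|\tr(\rho\, E_{yz}\otimes F_{y'z'})-p_{yzy'z'}\bigr|\le\eta
	\qquad\text{for all $(y,y')\in\Omega$ and all $z,z'$.}
\]
The model attributes $\log_2 d$ qubits to each party. Keeping this number small is the usual protection against overfitting.

Stark~\cite{stark} named the minimization of $d$ \emph{MinDim}$^{(AB)}$. He proved that deciding whether $d\le 3$ is \emph{NP}-hard for exact data with three outcomes. He also asked whether hardness survives approximation of the data, and which classes of data allow efficient inference. His theorem leaves room for a computer that always finds a model only slightly larger than necessary.

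For unrestricted data, even the existence of a quantum model is \emph{NP}-hard to decide~\cite{ji}, and in fact undecidable~\cite{slofstra2}. This obstacle has nothing to do with keeping $d$ small. There is, however, a basic class of data for which it disappears. We speak of \emph{correlator data} if $z,z'\in\{\pm1\}$ and
\begin{equation}\label{eq:corr}
	p_{yzy'z'}=\tfrac14\,(1+zz'c_{yy'}),\qquad (y,y')\in\Omega .
\end{equation}
Set $m=|\Omega|$. By Tsirelson's theorem~\cite{tsirelson}, fitting such data is a semidefinite program, and a solution of rank $R$ describes a model with $\lceil R/2\rceil$ qubits per party. By results of Barvinok~\cite{barvinok} and Pataki~\cite{pataki}, the rank can be lowered efficiently to $\sqrt{6m}$. Hence a computer can fit any quantum correlator data with $O(\sqrt m)$ qubits per party; see appendix~\ref{sect:upper}.

This bound comes from counting parameters, and it takes no advantage of data that have a simple explanation. Our main result says that no efficient method can guarantee a smaller exponent, even if the data come from the smallest entangled system.

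\begin{theorem}\label{thm:bell}
	For every $\varepsilon\in(0,1/2)$ it is NP-hard to distinguish between the following two cases for correlator data with $m$ measured pairs of settings.
	\begin{itemize}
	\item Yes: the data have an exact model with $d=2$.
	\item No: every model with error at most $m^{-60}$ has $\log_2 d>m^{1/2-\varepsilon}$.
	\end{itemize}
	The problem remains NP-hard, under a reduction with at most one oracle call, if the data are promised to have an exact finite-dimensional model.
\end{theorem}

Thus the optimal dimension cannot be approximated within a factor $2^{m^{1/2-\varepsilon}}$ unless \emph{P} $=$ \emph{NP}. We have not optimized the number $60$. Some polynomially small error is necessary, because a random projection yields a model with error $\eta$ and $O(\eta^{-2}\log m)$ qubits. The \emph{yes}-instances are physically very simple. Each party only ever measures its qubit along one of three directions in a plane. What is hard is to find out which setting corresponds to which direction.

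The reduction also gives optimal gaps for rank minimization. All matrices in the next theorem are real, and `psd' stands for positive semidefinite.

\begin{theorem}\label{thm:rank}
	For every $\varepsilon\in(0,1/2)$, each of the following distinctions is NP-hard.
	\begin{enumerate}
	\item[(a)] We are given a graph with $m$ edges and no isolated vertices, and we prescribe $X_{vv}=1$ for all vertices and $X_{uv}=-1/2$ for all edges. Yes: the graph is 3-colorable, so some psd matrix $X$ of rank two has these entries. No: every psd matrix that matches these entries within $m^{-60}$ has rank greater than $m^{1/2-\varepsilon}$.
	\item[(b)] We are given a psd integer matrix $C$ of size $D\times D$, and we minimize $\tr(CX)$ over psd matrices with unit diagonal. Yes: a matrix of rank one attains the value $0$. No: every feasible matrix of value at most $D^{-60}$ has rank greater than $D^{1/2-\varepsilon}$.
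	\item[(c)] We are given $O(D^2)$ linear equations with bounded integer coefficients for a psd matrix of size $D\times D$. Yes: there is a solution of rank one. No: every psd matrix that satisfies all equations within $D^{-60}$ has rank greater than $D^{1-\varepsilon}$.
	\end{enumerate}
\end{theorem}

In all three cases the exponent matches the Barvinok--Pataki bound. Part~(a) concerns psd matrix completion, and its instances are the vector 3-coloring programs of~\cite{kms}. Part~(b) concerns the Max-Cut relaxation with signed weights.

Hardness of psd completion was proved by Peeters~\cite{peeters} for every fixed rank at least three, and by E.-Nagy, Laurent and Varvitsiotis~\cite{nlv} for rank two. Hardt, Meka, Raghavendra and Weitz~\cite{hardt} obtained a gap of a factor two. The strongest published gap that we know of is due to Chawin and Haviv~\cite{chawin}. It is $R$ versus $2^{(1-o(1))R/2}$ for sufficiently large constants $R$, so both sides are independent of the size of the instance. Guruswami, Ren and Tang~\cite{grt} consider subspaces of matrices over finite fields. They separate rank one from any constant rank assuming \emph{P} $\neq$ \emph{NP}, and obtain larger gaps under stronger assumptions. Waldspurger and Waters~\cite{ww} showed that the Barvinok--Pataki scale is a barrier for one particular algorithm, the Burer--Monteiro method.

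On the quantum side, explicit correlators that require $\Omega(\sqrt m)$ qubits are known from the work of Tsirelson~\cite{tsirelson}, Slofstra~\cite{slofstra1}, and Ostrev and Vidick~\cite{ov}. We use their mechanism, which is to force many observables to anticommute. The idea of starting from a partition problem goes back to Saxe~\cite{saxe}, and Stark uses it for real quantum models~\cite[section 5.2]{stark}. The expanders are those of Guruswami, Umans and Vadhan~\cite{guv}, and Lemma~\ref{lem:collisions} is a standard estimate from sparse recovery~\cite{bgiks}. The main new step is Lemma~\ref{lem:walk}, which turns these tools into a polynomial gap.

Sections~\ref{sect:notation} and~\ref{sect:problems} fix the notation and the problems involved, and section~\ref{sect:sketch} outlines the argument. Theorem~\ref{thm:bell} is proved in section~\ref{sect:proof1} and Theorem~\ref{thm:rank} in section~\ref{sect:proof2}. Section~\ref{sect:conclusions} discusses limitations and open questions.

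\section{Notation}\label{sect:notation}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_\op$ denotes the operator norm. Complex matrices of a given shape form a real Hilbert space with $\langle X,Y\rangle=\mathrm{Re}\,\tr(X^*Y)$. We set $X\circ Y=(XY+YX)/2$ and $[X,Y]=XY-YX$. Constants hidden in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

For every $R\ge1$ there are pairwise anticommuting traceless Hermitian unitaries $\Gamma_1,\dots,\Gamma_R$ of size $2^{\lceil R/2\rceil}$. For even $R$, their $2^R$ ordered products are orthogonal with respect to $\tr(X^*Y)$. For $u\in\RR^R$ we set $\Gamma(u)=\sum_l u_l\Gamma_l$, so that $\Gamma(u)\circ\Gamma(v)=\langle u,v\rangle I$. Given unit vectors $u_y,u'_{y'}\in\RR^R$, let Alice measure $\Gamma(u_y)$ and Bob measure $\Gamma(u'_{y'})^T$ on the standard maximally entangled state. This produces the data~\eqref{eq:corr} with $c_{yy'}=\langle u_y,u'_{y'}\rangle$. We call it the \emph{Tsirelson model} of the vectors.

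\section{Problem formulation}\label{sect:problems}

The reduction passes through the following two problems.

\begin{itemize}
	\item \emph{$\FF_3$-Partition}. \emph{Instance}: vectors $c_1,\dots,c_n\in\FF_3^n$. \emph{Acceptance condition}: there are signs $s_j\in\{\pm1\}$ with $\sum_j s_jc_j=0$.
	\item \emph{Union}. \emph{Instance}: a set of variables that includes the constants $0$ and $1$, and equations of the form $p+q=r$. \emph{Acceptance condition}: the variables can be given values in $\{0,1\}$ such that all equations hold over the integers.
\end{itemize}

\emph{$\FF_3$-Partition} is \emph{NP}-hard. Indeed, three signs are not all equal if and only if their sum is congruent modulo $3$ to a fourth sign. So each clause of not-all-equal 3-SAT~\cite{schaefer} becomes one homogeneous equation with one new sign. Adding zero vectors and zero coordinates makes the system square and $n$ as large as we like.

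We need a quantum relaxation of \emph{Union}. In the next definition, $K$ plays the role of a bipartite pure state on which Alice acts from the left and Bob from the right.

\begin{definition}\label{def:solution}
	A \emph{$\delta$-solution of dimension $d$} of a \emph{Union} instance consists of a $d\times d'$ matrix $K$ with $\|K\|=1$, for some $d'$, and of Hermitian matrices $V_p$ and $V'_p$ for each variable $p$. We require that these have operator norm at most $2$, that $V_0$ and $V_0'$ vanish, and that the matrices
	\[
		V_pK-KV'_p,\qquad (V_1^2-I)K,\qquad (V_p^2-V_p\circ V_1)K,\qquad (V_p+V_q-V_r)K
	\]
	have norm at most $\delta$ for all variables $p$ and all equations $p+q=r$.
\end{definition}

We will repeatedly use the inequality
\begin{equation}\label{eq:transfer}
	\|YXK\|\le\|YK\|\,\|X'\|_\op+\|Y\|_\op\,\|XK-KX'\| .
\end{equation}
It shows that a relation $\|YK\|=O(\delta)$ with $\|Y\|_\op=O(1)$ survives multiplication of $Y$ by any $V_p$ from the right. Multiplication from the left is harmless as well. We obtain the following \emph{transfer rule}: a polynomial identity that is derived from the exact relations in a bounded number of additions and multiplications holds up to $O(\delta)$ when applied to $K$.

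\section{Proof sketch}\label{sect:sketch}

The reduction is the composition
\[
	\text{\emph{$\FF_3$-Partition}}\ \xrightarrow{\ \mathcal A_1\ }\ \text{\emph{Union}}\ \xrightarrow{\ \mathcal A_2\ }\ \text{correlator data}.
\]
A solution of the partition problem is a walk with steps $\pm c_j$ that returns to the origin. The walk lives in an exponentially large group, so we cannot afford one variable for each position. Instead, $\mathcal A_1$ projects the group onto a group of polynomial size by several additive hash functions, and it introduces one variable for each position of each projected walk.

A solution of the resulting equations by vectors describes, for each hash function, a superposition of projected walks. All of them are driven by the same sequence of projectors. Vectors that belong to different positions are orthogonal, so in small dimension each superposition is sparse at every step. Lossless expanders allow us to follow a sparse superposition through its hashes. We can therefore lift the projected walks, step by step, to the large group. The errors add up instead of multiplying, and at the end we find an actual walk that returns to the origin (section~\ref{sect:vectors}).

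Hence, for a \emph{no}-instance, some projected walk must occupy many positions at once. In a quantum model, orthogonal vectors become anticommuting operators. This alone does not force a large dimension, because the operators could have disjoint supports. We rule that out with additional equations which make the square of each operator commute with all the others. After a weak measurement of these squares, the occupied positions give anticommuting unitaries, and the dimension must be exponential in their number (section~\ref{sect:operators}).

Finally, $\mathcal A_2$ encodes each equation by four triangles of a graph. The corners of a triangle are settings with pairwise correlator $-1/2$. In any dimension, this forces the three observables to sum to zero on the state (section~\ref{sect:graph}).

\section{Proof of Theorem~\ref{thm:bell}}\label{sect:proof1}

\subsection{The reduction to \emph{Union}}\label{sect:union}

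\begin{theorem}[{see \cite[Theorem 3.3]{guv}}]\label{thm:guv}
	Let $\FF$ be a field with $L$ elements, let $E$ be an irreducible polynomial of degree $n$ over $\FF$, and let $b,t$ be positive integers. Let $\Sigma$ be the set of polynomials over $\FF$ of degree less than $n$. For $i\in\FF$ define $h_i:\Sigma\to\FF^t$ by
	\[
		h_i(f)=\bigl((f^{b^l}\bmod E)(i)\bigr)_{l=0}^{t-1}.
	\]
	Then $\sum_i|h_i(T)|\ge\bigl(L-(n-1)(b-1)t\bigr)|T|$ for all $T\subseteq\Sigma$ with $|T|\le b^t$.
\end{theorem}

We fix an integer $t$ that depends only on $\varepsilon$, and we assume throughout that $n$ is large in terms of $t$. Set $\gamma=(120n)^{-2}$. Let $b$ be the least power of $3$ with $b\ge n^t$, and let $L$ be the least power of $3$ with $L\ge nbt/\gamma$. Put
\[
	\Lambda=\FF^t,\qquad Q=|\Lambda|=L^t,\qquad M=b^t,
\]
and let $k$ be the largest even integer with $k\le\gamma M/2$. Write $\EE_i$ for the average over $i\in\FF$. Theorem~\ref{thm:guv} gives
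\begin{equation}\label{eq:expansion}
	\EE_i\,|h_i(T)|\ge(1-\gamma)|T|\qquad\text{whenever }|T|\le M .
\end{equation}
Since $b$ is a power of the characteristic, each $h_i$ is additive; this observation is due to Cheraghchi~\cite{cheraghchi}. The field and the polynomial $E$ can be constructed deterministically in polynomial time~\cite{shoup}. We regard $c_1,\dots,c_n$ as elements of $\Sigma$ by reading their entries as coefficients.

\begin{definition}[Reduction $\mathcal A_1$]
	The \emph{core variables} are $0$, $1$, the variables $x^+_{ija}$ and $x^-_{ija}$ for $j\in[n]$, and the variables $y_{ija}$ for $j\in[n-1]$. Here $i\in\FF$ and $a\in\Lambda$. The symbols $y_{i0a}$ and $y_{ina}$ stand for the constant $1$ if $a=0$ and for the constant $0$ otherwise. There are three kinds of equations.
	\begin{itemize}
	\item The \emph{walk equations} are, for all $i$, $a$ and $j\in[n]$,
	\begin{equation}\label{eq:walk}
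		x^+_{ija}+x^-_{ija}=y_{i,j-1,a},\qquad
		x^+_{i,j,a-h_i(c_j)}+x^-_{i,j,a+h_i(c_j)}=y_{ija}.
	\end{equation}
	\item The \emph{exclusive pairs} are the pairs $(y_{ija},y_{ija'})$ with $a\ne a'$ and all pairs $(x^+_{ija},x^-_{i'ja'})$. For each exclusive pair $(p,q)$ we add a new variable $\omega$ and the equation $p+q=\omega$.
	\item For each ordered pair $(p,q)$ of core variables we add new variables $\alpha,\beta,\beta',\omega$ and the equations
	\begin{equation}\label{eq:patch}
		\alpha+\beta=p,\qquad\alpha+\beta'=q,\qquad p+\beta'=\omega .
	\end{equation}
	\end{itemize}
\end{definition}

Let $N$ be the number of core variables. The numbers of variables and of equations both lie between $N^2$ and $O(N^2)$. We have $k\le Q$ and
\[
	nQ\le N=O(nLQ)=O_t(n^{4t+4})\,M,\qquad n^{t^2}\le M\le 3^tn^{t^2},\qquad k=\Omega(M/n^2).
\]
So $\mathcal A_1$ runs in polynomial time, and we can choose $t$ such that
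\begin{equation}\label{eq:size}
	k\ge N^{1-\varepsilon/2}.
\end{equation}

\begin{lemma}[Completeness of $\mathcal A_1$]\label{lem:complete}
	The reduction $\mathcal A_1$ maps yes-instances to yes-instances.
\end{lemma}

\begin{proof}
	Let $\sum_js_jc_j=0$ and put $\sigma_j=\sum_{l\le j}s_lc_l$. Set $y_{ija}=1$ exactly if $h_i(\sigma_j)=a$. Set $x^\pm_{ija}=1$ exactly if $h_i(\sigma_{j-1})=a$ and $s_j=\pm1$. The walk equations hold because $h_i$ is additive and $\sigma_0=\sigma_n=0$. At most one member of an exclusive pair equals $1$. The equations~\eqref{eq:patch} hold with $\alpha=pq$, $\beta=p(1-q)$, $\beta'=(1-p)q$ and $\omega=\max(p,q)$.
\end{proof}

\subsection{Soundness against vectors}\label{sect:vectors}

Let $\mathcal H$ be a finite-dimensional real Hilbert space. For a function $F$ from $\Sigma$ or $\Lambda$ to $\mathcal H$ we set $\|F\|^2=\sum_\sigma\|F(\sigma)\|^2$. For a family of such functions indexed by $i\in\FF$ we set $\rms{F_i}=(\EE_i\|F_i\|^2)^{1/2}$, which is again a norm. An orthogonal projector $\Pi$ on $\mathcal H$ and a group element $c$ define the \emph{step}
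\[
	(W_{\Pi,c}F)(\sigma)=\Pi F(\sigma-c)+(I-\Pi)F(\sigma+c).
\]
Steps preserve the norm. For $F:\Sigma\to\mathcal H$ we define $h_iF:\Lambda\to\mathcal H$ by summing over the fibers of $h_i$, that is, $(h_iF)(a)=\sum_{h_i(\sigma)=a}F(\sigma)$. Then
\begin{equation}\label{eq:intertwine}
	h_iW_{\Pi,c}F=W_{\Pi,h_i(c)}h_iF .
\end{equation}
If $F$ has at most $l$ nonzero entries in each fiber, then $\|h_iF\|\le\sqrt l\,\|F\|$.

Order the support of $F$ by decreasing $\|F(\sigma)\|$, breaking ties according to a fixed order of $\Sigma$. Let $F^{[i]}$ be obtained by keeping the first entry in each fiber of $h_i$ and setting the others to zero.

\begin{lemma}[cf.~\cite{bgiks}]\label{lem:collisions}
	If $F:\Sigma\to\mathcal H$ has at most $M$ nonzero entries, then $\rms{F-F^{[i]}}\le\sqrt\gamma\,\|F\|$.
\end{lemma}

\begin{proof}
	List the support in order as $\sigma_1,\sigma_2,\dots$, and let $\pi_l$ be the fraction of indices $i$ for which $\sigma_l$ is discarded. Among the first $l$ points, exactly $l-|h_i(\{\sigma_1,\dots,\sigma_l\})|$ are discarded. By~\eqref{eq:expansion}, $\pi_1+\dots+\pi_l\le\gamma l$ for every $l$. The numbers $\|F(\sigma_l)\|^2$ are nonincreasing, so summation by parts gives $\sum_l\pi_l\|F(\sigma_l)\|^2\le\gamma\|F\|^2$.
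\end{proof}

\begin{lemma}[Lifting sparse walks]\label{lem:walk}
	Let $e\in\mathcal H$ be a unit vector and let $\Pi_1,\dots,\Pi_n$ be orthogonal projectors. Let $w_{i0}:\Lambda\to\mathcal H$ equal $e$ at $0$ and vanish elsewhere, and put $w_{ij}=W_{\Pi_j,h_i(c_j)}w_{i,j-1}$. Set $\kappa=1/(60n)$ and assume the following.
	\begin{itemize}
	\item For all $i,j$ there is a set $S_{ij}\subseteq\Lambda$ with $|S_{ij}|\le k$ outside of which $w_{ij}$ has norm at most $\kappa$.
	\item For all $i$, $\|w_{in}-w_{i0}\|\le\kappa$.
	\end{itemize}
	Then $c_1,\dots,c_n$ is a yes-instance.
\end{lemma}

\begin{proof}
	We construct functions $F_j:\Sigma\to\mathcal H$ with $\|F_j\|\le1$. The support of $F_j$ will have at most $M/2$ points, all of the form $\pm c_1\pm\dots\pm c_j$. The errors
	\[
		\Delta_j=\rms{h_iF_j^{[i]}-w_{ij}}
	\]
	will satisfy $\Delta_0=0$ and $\Delta_j\le\Delta_{j-1}+6\sqrt\gamma+2\kappa$. Let $F_0$ equal $e$ at $0$ and vanish elsewhere. Suppose that $F_{j-1}$ has been constructed.

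	\emph{Taking a step.} Write $W=W_{\Pi_j,c_j}$ and $F=WF_{j-1}$. Then $\|F\|\le1$, and $F$ has at most $M$ nonzero entries, all at points of the required form. Consider
	\[
		D_i=F^{[i]}-W\bigl(F_{j-1}^{[i]}\bigr).
	\]
	Applying Lemma~\ref{lem:collisions} to $F$ and to $F_{j-1}$ gives $\rms{D_i}\le2\sqrt\gamma$. In each fiber of $h_i$, the first term of $D_i$ has at most one nonzero entry and the second has at most two. So $\rms{h_iD_i}\le2\sqrt{3\gamma}$. By~\eqref{eq:intertwine}, and because steps preserve the norm,
	\begin{equation}\label{eq:afterstep}
		\rms{h_iF^{[i]}-w_{ij}}\le\Delta_{j-1}+2\sqrt{3\gamma}.
	\end{equation}

	\emph{Pruning.} Let $T$ be the set of points $\sigma$ in the support of $F$ such that $h_i(\sigma)\in S_{ij}$ for at least a fraction $2\gamma$ of the indices $i$. For each $i$, at most $k+|T|-|h_i(T)|$ points of $T$ are mapped into $S_{ij}$. Averaging over $i$ and using~\eqref{eq:expansion}, we get $2\gamma|T|\le k+\gamma|T|$. Hence $|T|\le k/\gamma\le M/2$. We let $F_j$ be the restriction of $F$ to $T$.

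	\emph{The cost of pruning.} Let $\tilde w_{ij}$ be the restriction of $w_{ij}$ to $S_{ij}$. We turn $F^{[i]}$ into $F_j^{[i]}$ in three moves and follow the distance of the hashed function from $\tilde w_{ij}$. Each move changes at most one entry per fiber.
	\begin{enumerate}
	\item Delete the entries at points $\sigma\notin T$ with $h_i(\sigma)\notin S_{ij}$. Each of them is alone in its fiber, and $\tilde w_{ij}$ vanishes at $h_i(\sigma)$. So the distance does not increase.
	\item Delete the entries at points $\sigma\notin T$ with $h_i(\sigma)\in S_{ij}$. By the definition of $T$, each point is affected for less than a fraction $2\gamma$ of the indices $i$. This costs at most $\sqrt{2\gamma}$ in the norm $\rms{\cdot}$.
	\item What is left is the restriction of $F^{[i]}$ to $T$, and all of its entries also occur in $F_j^{[i]}$. Insert the missing entries of $F_j^{[i]}$. They are entries of $F-F^{[i]}$, so this costs at most $\sqrt\gamma$.
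	\end{enumerate}
	Passing from $w_{ij}$ to $\tilde w_{ij}$ and back costs $2\kappa$. Since $2\sqrt3+\sqrt2+1<6$, the recursion for $\Delta_j$ follows from~\eqref{eq:afterstep}.

	\emph{The end of the walk.} We conclude that
	\[
		\rms{h_iF_n^{[i]}-w_{i0}}\le6n\sqrt\gamma+(2n+1)\kappa\le\tfrac1{10}.
	\]
	By Markov's inequality, $\|h_iF_n^{[i]}-w_{i0}\|\le1/5$ for at least $3/4$ of the indices $i$. For each of them there is a point $\sigma$ with $h_i(\sigma)=0$ and $\|F_n(\sigma)\|\ge4/5$. Since $\|F_n\|\le1$, this is the same point $\sigma$ for all these $i$. If $\sigma\ne0$, then $\EE_i|h_i(\{0,\sigma\})|\le5/4$, contrary to~\eqref{eq:expansion}. So $0$ lies in the support of $F_n$, and it is therefore of the form $\pm c_1\pm\dots\pm c_n$.
\end{proof}

From now on let $\tau=1/(120n\sqrt Q)$. Note that $\tau\ge1/(120N)$.

\begin{corollary}\label{cor:heavy}
	Let $c_1,\dots,c_n$ be a no-instance. Assign a vector $v(p)\in\mathcal H$ to each core variable $p$, with $v(0)=0$. Suppose that $\|v(1)\|=1$, the walk equations, and $\langle v(p),v(q)\rangle=0$ for exclusive pairs all hold up to an error $\zeta=N^{-6}$. Then there are $i,j$ such that $\|v(y_{ija})\|>\tau$ for more than $k$ values of $a$.
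\end{corollary}

\begin{proof}
	Fix $j$. Put $P=\sum_{i,a}v(x^+_{ija})v(x^+_{ija})^T$ and $\lambda=\sqrt N\zeta$. Let $\Pi_j$ project onto the eigenspaces of $P$ with eigenvalue at least $\lambda$. For $v=v(x^+_{ija})$ we have $vv^T\preceq P$, and hence $\|(I-\Pi_j)v\|^2\le\lambda$. For $v=v(x^-_{ija})$ we have
	\[
		\|\Pi_jv\|^2\le\langle v,Pv\rangle/\lambda\le N\zeta^2/\lambda=\lambda .
	\]
	Define $u_{ij}(a)=v(y_{ija})$. By the first walk equation, $\Pi_ju_{i,j-1}(a)$ and $(I-\Pi_j)u_{i,j-1}(a)$ are within $O(\sqrt\lambda)$ of $v(x^+_{ija})$ and $v(x^-_{ija})$, respectively. By the second walk equation,
	\[
		\|u_{ij}-W_{\Pi_j,h_i(c_j)}u_{i,j-1}\|=O(\sqrt{Q\lambda}).
	\]
	Let $w_{ij}$ be the walks of Lemma~\ref{lem:walk} for these projectors and for $e=v(1)/\|v(1)\|$. Steps preserve the norm, so $\|u_{ij}-w_{ij}\|=O(n\sqrt Q\,N^{-11/4})$. This is $o(1/n)$ because $N\ge nQ$.

	Suppose that the claim fails. Then each $u_{ij}$ has norm at most $\tau\sqrt Q=1/(120n)$ outside of some set of at most $k$ points. Moreover, $u_{in}=u_{i0}$. So both assumptions of Lemma~\ref{lem:walk} hold, which is impossible for a \emph{no}-instance.
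\end{proof}

\subsection{Soundness against operators}\label{sect:operators}

\begin{lemma}[Soundness of $\mathcal A_1$]\label{lem:sound}
	If $c_1,\dots,c_n$ is a no-instance, then every $N^{-28}$-solution of the Union instance produced by $\mathcal A_1$ has dimension $d\ge2^{k/2-2}$.
\end{lemma}

The proof uses Lemmas~\ref{lem:condition} and~\ref{lem:clifford}, which are stated and proved directly afterwards.

\begin{proof}
	Put $\delta=N^{-28}$. We first draw two consequences from the exact relations of Definition~\ref{def:solution}. For an equation $p+q=r$,
	\[
		2\,V_p\circ V_q=V_r^2-V_p^2-V_q^2=(V_r-V_p-V_q)\circ V_1=0 .
	\]
	In particular, the operators of an exclusive pair anticommute. Applied to~\eqref{eq:patch}, the same identity shows that $V_\alpha\circ V_\beta$, $V_\alpha\circ V_{\beta'}$ and $(V_\alpha+V_\beta)\circ V_{\beta'}$ vanish. So $V_\alpha,V_\beta,V_{\beta'}$ anticommute pairwise, and the square of each commutes with all three. Therefore $V_p^2=V_\alpha^2+V_\beta^2$ commutes with $V_q=V_\alpha+V_{\beta'}$. By the transfer rule,
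	\begin{align*}
		\|(V_p\circ V_q)K\|&=O(\delta)\quad\text{for all exclusive pairs,}\\
		\|[V_p^2,V_q]K\|&=O(\delta)\quad\text{for all core variables $p,q$.}
	\end{align*}

	We now discard all variables outside the core and apply Lemma~\ref{lem:condition}. The list $\mathcal R$ consists of $V_1^2-I$, the operators $V_p+V_q-V_r$ of the walk equations, and the operators $V_p\circ V_q$ of the exclusive pairs. We obtain a new matrix of norm one, which we again call $K$, and real numbers $\mu_p$ such that
	\[
		\|YK\|,\quad\|V_pK-KV_p'\|,\quad\|(V_p^2-\mu_p)K\|\ \le\ \zeta'=O(N^3\delta^{1/3})=o(N^{-6})
	\]
	for all $Y\in\mathcal R$ and all core variables $p$. Since $\langle V_pK,V_qK\rangle=\langle K,(V_p\circ V_q)K\rangle$, the vectors $v(p)=V_pK$ satisfy the assumptions of Corollary~\ref{cor:heavy}. So there are $k$ pairwise exclusive variables $p$ with $\|V_pK\|>\tau$. For these, $\mu_p\ge\|V_pK\|^2-\zeta'\ge\tau^2/2$.

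	For each of these variables put $Z_p=V_p/\sqrt{\mu_p}$ and $Z'_p=V'_p/\sqrt{\mu_p}$. These matrices have operator norm $O(1/\tau)$, and both $\|(Z_p^2-I)K\|$ and $\|K((Z_p')^2-I)\|$ are $O(\zeta'/\tau^2)$. Define the Hermitian unitaries $S_p=\mathrm{sign}(Z_p)$ and $S'_p=\mathrm{sign}(Z'_p)$, where $\mathrm{sign}(0)=1$. Because $|\mathrm{sign}(x)-x|\le|x^2-1|$ for real $x$, the four matrices
	\[
		S_pK,\qquad Z_pK,\qquad KZ'_p,\qquad KS'_p
	\]
	are within $O(\zeta'/\tau^2)$ of each other. It follows that $S_pS_qK$, $S_pKS_q'$, $Z_pKS_q'$ and $Z_pZ_qK$ are within $O(\zeta'/\tau^3)$ of each other. Hence, for $p\neq q$,
	\[
		\|(S_pS_q+S_qS_p)K\|=O(\zeta'/\tau^3)=o(N^{-3}).
	\]
	As $k\le N$, Lemma~\ref{lem:clifford} applies and gives the claim.
\end{proof}

The next lemma describes a weak measurement of the operators $V_p^2$.

\begin{lemma}\label{lem:condition}
	Let $\|K\|=1$ and $0<\delta\le1$. Let $V_p,V'_p$ with $p\in[N]$ be Hermitian matrices, and let $\mathcal R$ be a list of $O(N^2)$ matrices, all of operator norm $O(1)$. Suppose that $V_pK-KV_p'$, $[V_p^2,V_q]K$ and $YK$ have norm $O(\delta)$ for all $p,q$ and all $Y\in\mathcal R$. Then there are real numbers $\mu_p$ and a matrix $\tilde K$ of norm one and of the same shape as $K$ such that
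	\[
		Y\tilde K,\qquad V_p\tilde K-\tilde KV_p',\qquad(V_p^2-\mu_p)\tilde K
	\]
	have norm $O(N^3\delta^{1/3})$ for all $p$ and all $Y\in\mathcal R$.
\end{lemma}

\begin{proof}
	Put $g_p=V_p^2$, $g_p'=(V_p')^2$ and $\Theta=\delta^{-1/3}$. By~\eqref{eq:transfer} and the assumptions, $g_pK-Kg'_p$ and $[g_p,g_q]K$ have norm $O(\delta)$. Integrating the derivative of $s\mapsto e^{\mathrm isg_p}Ke^{\mathrm i(\theta-s)g_p'}$ gives
	\[
		\|e^{\mathrm i\theta g_p}K-Ke^{\mathrm i\theta g'_p}\|=O(|\theta|\delta).
	\]
	Call $U$ \emph{admissible} if it is a product of at most $2N$ factors $e^{\mathrm i\theta g_p}$ with $|\theta|\le\Theta$. For such $U$ there is a unitary $U'$ with $\|UK-KU'\|=O(N\Theta\delta)$. So by~\eqref{eq:transfer},
	\begin{equation}\label{eq:admissible}
		\|YUK\|=O(N\Theta\delta)\qquad\text{whenever $\|YK\|=O(\delta)$ and $\|Y\|_\op=O(1)$.}
	\end{equation}
	Let $X$ be one of the $V_q$ or $g_q$, and let $U_1U_2$ be a product of at most $N$ such factors. We expand $[X,U_1]$ factor by factor, using
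	\[
		[X,e^{\mathrm i\theta g}]=\mathrm i\int_0^\theta e^{\mathrm i(\theta-s)g}[X,g]\,e^{\mathrm isg}\,ds .
	\]
	Applying~\eqref{eq:admissible} with $Y=[X,g_p]$ to each term, we get $\|[X,U_1]U_2K\|=O(N^2\Theta^2\delta)=O(N^2\delta^{1/3})$.

	For $\theta\in[-\Theta,\Theta]^N$ define $K(\theta)=e^{\mathrm i\theta_1g_1}\cdots e^{\mathrm i\theta_Ng_N}K$, which has norm one. By the preceding estimates, the matrices
	\begin{equation}\label{eq:threeerrors}
		YK(\theta),\qquad V_pK(\theta)-K(\theta)V_p',\qquad\partial_{\theta_p}K(\theta)-\mathrm ig_pK(\theta)
	\end{equation}
	have norm $O(N^2\delta^{1/3})$ for all $p$ and all $Y\in\mathcal R$. Let $\varphi(\theta)=\prod_p\Theta^{-1/2}\cos(\pi\theta_p/2\Theta)$ on this cube and $\varphi=0$ outside. This function is Lipschitz. It has $L^2$-norm $1$, and each of its partial derivatives has $L^2$-norm $\pi/(2\Theta)$.

	Let $\hat K(\mu)$, for $\mu\in\RR^N$, be the unitary Fourier transform of $\varphi(\theta)K(\theta)$. The transform turns $\partial_{\theta_p}$ into multiplication by $\mathrm i\mu_p$. By Plancherel's theorem, $\int\|\hat K(\mu)\|^2d\mu=1$, and by~\eqref{eq:threeerrors} the integral of
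	\[
		\sum_{Y\in\mathcal R}\|Y\hat K(\mu)\|^2+\sum_p\|V_p\hat K(\mu)-\hat K(\mu)V'_p\|^2+\sum_p\|(g_p-\mu_p)\hat K(\mu)\|^2
	\]
	is $O(N^6\delta^{2/3})$. So there is a point $\mu$ with $\hat K(\mu)\ne0$ at which this sum is at most $O(N^6\delta^{2/3})\|\hat K(\mu)\|^2$. Take $\tilde K=\hat K(\mu)/\|\hat K(\mu)\|$.
\end{proof}

Bounds of the following kind appear in~\cite{ov,crsv}. We include a short proof.

\begin{lemma}\label{lem:clifford}
	Let $k\ge2$ be even and $\xi\le1/(3k^3)$. Let $S_1,\dots,S_k$ be Hermitian unitaries of size $d$, let $S_1',\dots,S_k'$ be unitaries, and let $\|K\|=1$. If $\|S_aK-KS_a'\|\le\xi$ and $\|(S_aS_b+S_bS_a)K\|\le\xi$ for all $a\ne b$, then $d\ge2^{k/2-2}$.
\end{lemma}

\begin{proof}
	Let $\nu=2^{k/2}$ be the size of $\Gamma_1,\dots,\Gamma_k$. Put $H_a=S_a\otimes\Gamma_a$ and $J=K\otimes I/\sqrt\nu$. Then $\|[H_a,H_b]J\|\le\xi$ and $\|H_aJ-J(S'_a\otimes\Gamma_a)\|\le\xi$. For $T\subseteq[k]$ let $H_T$ be the product of the $H_a$ with $a\in T$, in increasing order. Moving $H_a$ to its place in $H_aH_T$ takes at most $k$ transpositions. By~\eqref{eq:transfer}, each of them costs at most $\xi+2k\xi$ on $J$. Therefore
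	\[
		\|(H_aH_T-H_{T\triangle\{a\}})J\|\le3k^2\xi .
	\]
	For $z\in\{\pm1\}^k$ and $z^T=\prod_{a\in T}z_a$, define
	\[
		\Phi_z=\prod_{a=1}^k\frac{I+z_aH_a}2=2^{-k}\sum_Tz^TH_T .
	\]
	These are the Kraus operators of a sequence of projective measurements, so $\sum_z\Phi_z^*\Phi_z=I$ and $\sum_z\|\Phi_z\|^2=d\nu$. The matrices $H_TJ$ are orthonormal because the products of the $\Gamma_a$ are orthogonal. Hence $\|\Phi_zJ\|^2=2^{-k}$ for every $z$. By Parseval's identity on $\{\pm1\}^k$,
	\[
		\sum_z\|(H_a-z_a)\Phi_zJ\|^2=2^{-k}\sum_T\|(H_aH_T-H_{T\triangle\{a\}})J\|^2\le(3k^2\xi)^2 .
	\]
	Telescoping the product of projectors gives $\|\Phi_zY-Y\|\le\frac12\sum_a\|(H_a-z_a)Y\|$ for every $Y$. With $Y=\Phi_zJ$ we obtain
	\[
		\Bigl(\sum_z\|\Phi_z^2J-\Phi_zJ\|^2\Bigr)^{1/2}\le\tfrac32k^3\xi\le\tfrac12 .
	\]
	Since $\sum_z\|\Phi_zJ\|^2=1$, it follows that
	\[
		\tfrac14\le\sum_z\|\Phi_z^2J\|^2\le\sum_z\|\Phi_z\|^2\,\|\Phi_zJ\|^2=2^{-k}d\nu=2^{-k/2}d .\qedhere
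	\]
\end{proof}

\subsection{The reduction to correlator data}\label{sect:graph}

\begin{definition}[Reduction $\mathcal A_2$]
	From a \emph{Union} instance we build a graph $G$ out of triangles.
	\begin{itemize}
	\item Start with a triangle $(\mathsf T,\mathsf F,\mathsf O)$.
	\item For each variable $p\notin\{0,1\}$ add vertices $p,\bar p$ and the triangle $(p,\bar p,\mathsf O)$. For the constants we use $(p,\bar p)=(\mathsf T,\mathsf F)$ if $p=1$ and $(p,\bar p)=(\mathsf F,\mathsf T)$ if $p=0$.
	\item For each equation $p+q=r$ add new vertices $u,u',w,w'$ and the triangles
	\begin{equation}\label{eq:triangles}
		(p,u,w),\qquad(\bar q,u',w),\qquad(r,u,w'),\qquad(\mathsf T,u',w').
	\end{equation}
	\end{itemize}
	Each party has one setting per vertex of $G$. The measured correlators are $c_{vv}=1$ for all vertices $v$ and $c_{vv'}=-1/2$ for all adjacent vertices $v,v'$.
\end{definition}

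\begin{lemma}[Correctness of $\mathcal A_2$]\label{lem:graph}
	The following hold.
	\begin{itemize}
	\item For a yes-instance of Union, the graph $G$ is 3-colorable and the data have an exact model with $d=2$.
	\item For any instance, a $d$-dimensional model with error $\eta\le1$ yields an $O(\eta^{1/4})$-solution of dimension $d$.
	\end{itemize}
\end{lemma}

\begin{proof}
	For the first claim we use colors in $\mathbb Z_3$. Given a Boolean solution, put $b_p=2p-1\in\{\pm1\}$. Give $\mathsf O$ the color $0$, and give $p$ and $\bar p$ the colors $b_p$ and $-b_p$. In particular, $\mathsf T$ has color $1$. An equation $p+q=r$ says that $b_p+b_q=b_r-1$. Color the vertices $u,u',w,w'$ with
	\[
		b_p+b_q,\qquad-b_p-b_q,\qquad b_p-b_q,\qquad b_r+1 .
	\]
	The triangles~\eqref{eq:triangles} then carry the colors $\{b_p,\,b_p\pm b_q\}$, $\{-b_q,\,-b_q\pm b_p\}$, $\{b_r,\,b_r\pm1\}$ and $\{1,\,1\pm b_r\}$. Each of these sets is all of $\mathbb Z_3$. Represent the colors by three unit vectors in $\RR^2$ at angles of $120^\circ$. The Tsirelson model of these vectors has $d=2$ and reproduces the data.

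	For the second claim, write a purification of $\rho$ as a matrix $K$. Its rows are indexed by Alice's system, and its columns by Bob's system together with the purifying system. Let $A_v=E_{v,+}-E_{v,-}$, and let $A'_v$ be the transpose of $(F_{v,+}-F_{v,-})\otimes I$. These are Hermitian contractions, and $\langle A_vK,KA'_{v'}\rangle$ is within $4\eta$ of $c_{vv'}$ for every measured pair.

	From $c_{vv}=1$ we get $\|A_vK-KA'_v\|=O(\sqrt\eta)$ and
	\[
		\|(I-A_v^2)K\|^2\le1-\|A_vK\|^2=O(\eta).
	\]
	Consequently, $\langle A_vK,A_{v'}K\rangle=-1/2+O(\sqrt\eta)$ for adjacent vertices. Expanding the square, we find $\|(A_v+A_{v'}+A_{v''})K\|^2=O(\sqrt\eta)$ for every triangle. Define
	\[
		V_p=(A_p-A_{\mathsf F})/\sqrt3,\qquad V'_p=(A'_p-A'_{\mathsf F})/\sqrt3 .
	\]
	These have operator norm at most $2$, they vanish for $p=0$, and $\|V_pK-KV_p'\|=O(\sqrt\eta)$. The transfer rule applies equally to the $A_v$. So it suffices to derive the remaining relations of Definition~\ref{def:solution} under the assumption that $A_v^2=I$ and that the sum over every triangle is exactly zero.

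	For a triangle $(v,v',v'')$ we then have $(A_v-A_{v'})^2=4I-(A_v+A_{v'})^2=3I$. This gives $V_1^2=I$. Moreover, $A_p+A_{\bar p}=A_{\mathsf T}+A_{\mathsf F}$, so $2V_p-V_1=(A_p-A_{\bar p})/\sqrt3$ also squares to $I$. Expanding this square gives $V_p^2=V_p\circ V_1$. Finally, the triangles~\eqref{eq:triangles} give
	\[
		A_p-A_{\bar q}=A_{u'}-A_u=A_r-A_{\mathsf T}.
	\]
	Substituting $A_{\bar q}=A_{\mathsf T}+A_{\mathsf F}-A_q$ turns this into $V_p+V_q=V_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
	Apply $\mathcal A_2\circ\mathcal A_1$. The number of measured pairs satisfies $N^2\le m=O(N^2)$. By Lemmas~\ref{lem:complete} and~\ref{lem:graph}, a \emph{yes}-instance leads to data with an exact model with $d=2$. Now consider a \emph{no}-instance and a model with error at most $2m^{-60}$. By Lemma~\ref{lem:graph}, it yields a $\delta$-solution with $\delta=O(m^{-15})\le N^{-28}$. By Lemma~\ref{lem:sound} and~\eqref{eq:size},
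	\[
		\log_2d\ge k/2-2>m^{1/2-\varepsilon}.
	\]

	It remains to enforce the promise. Let $\mathcal Q\subseteq\RR^\Omega$ be the set of all tuples $(\langle u_y,u'_{y'}\rangle)_{(y,y')\in\Omega}$ formed from unit vectors. Every point of $\mathcal Q$ has a Tsirelson model. The set $\mathcal Q$ is a linear image of the set of psd matrices with unit diagonal. So it is convex, and the $\ell_1$-distance to it can be approximated in polynomial time by semidefinite programming. It contains the standard basis vectors and their negatives, and hence the unit ball of $\ell_1$.

	Put $\xi=m^{-60}$, and estimate the distance of our correlators $c$ from $\mathcal Q$ within $\xi/4$. For a \emph{yes}-instance this distance is zero. If the estimate exceeds $\xi/2$, we answer \emph{no}. Otherwise $c=c'+\xi c''$ with $c',c''\in\mathcal Q$. Then $(1-\xi)c=(1-\xi)c'+\xi(1-\xi)c''$ lies in $\mathcal Q$, and we pass these data to the oracle.

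	For a \emph{yes}-instance, they are produced exactly by mixing the two-qubit state with a fraction $\xi$ of the maximally mixed state. For a \emph{no}-instance, a model with error $m^{-60}$ for $(1-\xi)c$ has error at most $2m^{-60}$ for $c$, so the lower bound above applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{sect:proof2}

All three parts start from the \emph{Union} instance produced by $\mathcal A_1$.

\emph{Part (a).} Take the graph $G$ from $\mathcal A_2$, which has between $N^2$ and $O(N^2)$ edges. For a \emph{yes}-instance it is 3-colorable, and the Gram matrix of the planar vectors in Lemma~\ref{lem:graph} is a completion of rank two. For a \emph{no}-instance, suppose that a psd matrix of rank $R$ matches the entries within $m^{-60}$. Write it as the Gram matrix of vectors in $\RR^R$ and normalize these. Their Tsirelson model has error $O(m^{-60})$ and dimension $2^{\lceil R/2\rceil}$. By Lemmas~\ref{lem:graph} and~\ref{lem:sound}, $R\ge k-5$. By~\eqref{eq:size}, this exceeds $m^{1/2-\varepsilon}$.

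\emph{Part (b).} Introduce a unit vector $b_p$ for each variable $p\ne0$, and write $b_0=-b_1$. The number $D$ of vectors lies between $N^2$ and $O(N^2)$. If $X$ is their Gram matrix, then
\[
	\sum_{\text{equations }p+q=r}\|b_p+b_q-b_r+b_1\|^2=\tr(CX)
\]
for a psd integer matrix $C$. A Boolean solution gives scalars $b_p=2p-1$ with value $0$. For a \emph{no}-instance, suppose that vectors in $\RR^R$ have value at most $D^{-60}$. Put
\[
	d=2^{\lceil R/2\rceil},\qquad K=I/\sqrt d,\qquad V_p=V'_p=\Gamma(b_p+b_1)/2 .
\]
The linear relations of Definition~\ref{def:solution} hold within $D^{-30}$, and all other conditions hold exactly. Lemma~\ref{lem:sound} again gives $R\ge k-5>D^{1/2-\varepsilon}$.

\emph{Part (c).} Let $X$ be the Gram matrix of vectors $v(p)$ for the $D=N-1$ core variables other than $0$, and set $v(0)=0$. Impose $\|v(1)\|^2=1$. Impose $\|v(p)+v(q)-v(r)\|^2=0$ for each walk equation and $\langle v(p),v(q)\rangle=0$ for each exclusive pair. These are $O(D^2)$ linear equations in $X$ with bounded integer coefficients. A Boolean solution gives a solution of rank one.

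For a \emph{no}-instance, suppose that the equations hold within $D^{-60}$. Corollary~\ref{cor:heavy} provides $k$ vectors of norm greater than $\tau$ whose pairwise inner products are at most $N^{-6}$ in absolute value. Since $kN^{-6}<\tau^2$, their Gram matrix is strictly diagonally dominant. So $X$ has rank at least $k>D^{1-\varepsilon}$. \qed

\section{Conclusions}\label{sect:conclusions}

For correlator data, we have determined the exponent of the number of qubits that efficient inference at high accuracy can guarantee, assuming \emph{P} $\neq$ \emph{NP}. It is the exponent $1/2$ given by parameter counting, and it does not improve when one qubit per party is known to suffice (Theorem~\ref{thm:bell}). The same holds for the rank of solutions of semidefinite programs, in terms of the number of constraints (Theorem~\ref{thm:rank}).

Two restrictions in Theorem~\ref{thm:bell} cannot be removed. The error must be polynomially small, as explained in appendix~\ref{sect:upper}. The table must also be incomplete. A complete two-qubit table has bounded rank, and the vectors of any semidefinite solution can then be projected to bounded dimension without changing the correlators.

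Two questions remain open. The first is the exact tradeoff between accuracy and dimension. Efficient algorithms achieve $O(\eta^{-2}\log m)$ qubits at error $\eta$, and our lower bound is a much smaller power of $1/\eta$. The second concerns the one-party problem \emph{MinDim} of~\cite{stark}, which our proof does not cover. In a Bell experiment, the triangles of $G$ force linear relations in every dimension, and we know of no counterpart for prepare-and-measure data. Is it also hard to find a model of dimension $m^{c}$, for some $c>0$, when such data come from a single qubit?

\appendix
\section{The matching upper bound}\label{sect:upper}

We recall how the algorithm mentioned in section~\ref{sect:intro} follows from~\cite{tsirelson,barvinok,pataki}. Suppose that correlator data with $m$ measured pairs have a quantum model. Only the at most $2m$ settings that occur in $\Omega$ matter. As in the proof of Lemma~\ref{lem:graph}, the vectors $A_yK$ and $KA'_{y'}$ have norm at most one and inner products $c_{yy'}$. Adding a separate orthogonal component to each of them turns them into unit vectors. So there is a psd matrix that satisfies at most $3m$ linear equations, one for each diagonal entry and one for each measured pair.

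Suppose that such a matrix has rank $R$ with $R(R+1)/2>3m$. Then some nonzero symmetric matrix supported on its range satisfies the homogeneous equations. Moving in this direction until an eigenvalue vanishes lowers the rank. After at most $2m$ such moves we have $R\le\sqrt{6m}$. Both the semidefinite program and these moves can be carried out to error $\eta$ in time polynomial in the input size and $\log(1/\eta)$. The resulting vectors describe a Tsirelson model with $\lceil R/2\rceil=O(\sqrt m)$ qubits per party.

Alternatively, a random projection to dimension $O(\eta^{-2}\log m)$ preserves all inner products within $\eta$ with high probability, by the Johnson--Lindenstrauss lemma; see~\cite{syz} for this form of rank reduction. This gives a model with error $O(\eta)$ and $O(\eta^{-2}\log m)$ qubits per party.

\end{document}
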